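\documentclass[a4paper,11pt]{amsart}
\usepackage{a4wide}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmma}[thm]{Lemma}
\newtheorem{ppsn}[thm]{Proposition}
\newtheorem{theoremA}{Theorem}
\renewcommand{\thetheoremA}{\Alph{theoremA}}
\theoremstyle{remark}
\newtheorem{rmrk}[thm]{Remark}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\IS}{\mathbb{S}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Linear number of nodes suffices from almost every initialization]
{Linear number of nodes is sufficient to learn a dataset via gradient descent from almost every initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We exhibit a smooth version of ReLU for which gradient descent with a constant step size trains a two-layered network with $n-1$ hidden neurons to zero quadratic loss, from almost every initialization, on almost every centred and normalized dataset of $n$ points. The input weights and an output bias are trained, and the output weights are fixed and positive. Unlike earlier thresholds, ours does not involve the least eigenvalue of the tangent kernel. No regularizer or noise is used, and the iterates are proved, not assumed, to be bounded. The width is asymptotically optimal in each dimension $d\geq3$, and up to scaling no other smoothing of ReLU has this property.
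\end{abstract}

\maketitle

\section{Introduction}

Gradient descent routinely fits the training data of a neural network, although the loss is not convex. Approximation theory shows that suitable weights exist. It leaves open the question that matters for training: {\it how many neurons guarantee that gradient descent will find them?}

The known answers for two-layered networks are stated in terms of the number $n$ of training points and the least eigenvalue $\lambda_0$ of the Gramian matrix of the infinitely wide network at initialization. Ignoring logarithms and the failure probability, Du et al.~\cite{DZPS} required $n^6/\lambda_0^4$ neurons, and Song and Yang~\cite{SY} required $n^4/\lambda_0^4$. Das and Golikov~\cite{DG} lowered this to $n^2/\lambda_0^2$ for activation functions with bounded first and second derivatives, and suggested that the method could go no further. None of these thresholds is bounded by a function of $n$, because $\lambda_0$ tends to zero when two inputs approach each other. All of them work by keeping the Gramian matrix close to its initial value.

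It is also observed in \cite{DG} that the picture is much better if only the output weights are trained. The problem is then convex, and for suitable analytic activations $n$ neurons suffice almost surely, whatever the value of $\lambda_0$. In this paper we obtain a guarantee of that kind for the non-convex problem of training the input weights. For one explicit activation function from the class considered in \cite{DG}, we prove that $n-1$ neurons suffice, from almost every initialization and however far the weights have to travel.

The main difficulty in any such statement is that the weights may escape to infinity while the loss stays positive. We exclude this by showing that the Gramian matrix is uniformly positive definite {\it outside} a bounded part of each sublevel set of the loss. Inside the bounded part it may degenerate, but there our choice of activation function turns every critical point with positive loss into a strict saddle.

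\section{A smooth rectifier and statement of the main result}

\subsection{The activation function}

We call $\tau\in C^2(\IR)$ a {\it rectifier} if $\tau''$ is bounded, $\tau'(t)\to0$ as $t\to-\infty$, and $\tau'(t)\to1$ as $t\to+\infty$. Softplus, GELU and SiLU are examples. Writing $t_+:=\max(t,0)$, every rectifier satisfies
\begin{equation}\label{eq:blowdown}
\tau(Rt)/R\longrightarrow t_+\quad\text{as }R\to\infty,\text{ locally uniformly in }t.
\end{equation}
Our activation function is the real analytic rectifier
\[
\sigma(t):=\frac t2+\frac1\pi\Big(t\arctan t-\frac12\ln(1+t^2)\Big),\qquad
\sigma'(t)=\frac12+\frac{\arctan t}{\pi},\qquad \sigma''(t)=\frac1{\pi(1+t^2)}.
\]
Its derivative is the Cauchy distribution function, just as the derivative of softplus is the logistic one.

\subsection{The set-up}\label{sec:setup}

Let $n>d\geq2$. The training data consist of inputs $x_1,\dots,x_n$ on the unit sphere $\IS\subset\IR^d$ and responses $y\in\IR^n$. The network is
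\begin{equation}\label{eq:net}
f(\theta,x):=b+\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^Tx),\qquad \theta:=(W,b)=(w_1,\dots,w_m,b)\in\IR^{md+1}.
\end{equation}
The output weights are not trained. Unless stated otherwise, they are arbitrary numbers $a_r\in(0,1]$. The choice $a_r=1$ gives the soft committee machine \cite{SS} with an output bias, and $a_r=1/\sqrt m$ gives its mean-field scaling. Put
\[
u(\theta):=(f(\theta,x_i))_{i=1}^n,\qquad e(\theta):=y-u(\theta),\qquad L(\theta):=\tfrac12\|e(\theta)\|^2 .
\]
Gradient descent is the iteration $\theta_{k+1}:=\theta_k-\eta\nabla L(\theta_k)$. We ask only that the step size $\eta>0$ satisfy
\begin{equation}\label{eq:step}
\eta\,\big(2n+\|e(\theta_0)\|\big)<1 .
\end{equation}
We say that gradient descent {\it learns the dataset} if $\theta_k$ converges and $L(\theta_k)\leq Cq^k$ for some $C<\infty$ and $q<1$. These constants may depend on the trajectory.

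\subsection*{Assumptions on the inputs}
Let $\one:=(1,\dots,1)^T\in\IR^n$, and for $v\in\IR^d$ let $\rho(v):=((v^Tx_i)_+)_{i=1}^n$. An {\it edge} is a nonzero vector orthogonal to $d-1$ of the inputs. We assume the following.
\begin{enumerate}
\item[(A1)] {\it No closed hemisphere contains all the inputs.}
\item[(A2)] {\it Any $d$ inputs are linearly independent, and no $w\in\IR^d$ satisfies $|w^Tx_i|=1$ for $d+1$ indices $i$.}
\item[(A3)] {\it If $\mathcal E$ is a set of edges and the span of $\rho(\mathcal E)$ contains $\one$, then this span is $\IR^n$.}
\end{enumerate}
Conditions (A2) and (A3) hold for almost every choice of inputs. Moreover, if almost any $n$ points of $\IR^d$ are centred at their mean and then normalized, the result satisfies all three conditions. Both facts are proved in the Appendix.

\begin{theoremA}\label{thm:main}
Suppose the inputs satisfy {\rm(A1)--(A3)}.
\begin{itemize}
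\item[(a)] Let $m\geq n-1$. For almost every $y\in\IR^n$ and every $\eta>0$, gradient descent learns the dataset from almost every $\theta_0$ satisfying \eqref{eq:step}.
\item[(b)] Let $m\geq4n$ and let $y\in\IR^n$ be arbitrary. Initialize $a_r\sim\mathrm{unif}\{-1,1\}$, $w_r\sim N(0,\Id_d)$ and $b\sim N(0,1)$ independently, and train only $b$ and those $w_r$ for which $a_r=1$. With probability at least $1-2\exp(-m/8)$, gradient descent learns the dataset for every rational $\eta$ satisfying \eqref{eq:step}.
\end{itemize}
\end{theoremA}

Part (b) covers special responses, such as labels in $\{-1,1\}$. The next result shows that there is very little freedom in the width or the activation function in part (a).

\begin{theoremA}\label{thm:sharp}
Replace $\sigma$ in \eqref{eq:net} by a rectifier $\tau$. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $d\geq3$ and $m\leq n-4\sqrt n-2d$ (here $\tau=\sigma$ is allowed);
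\item[(b)] $n\geq(d+2)^2$, the width $m$ is arbitrary, and there is no $s>0$ with $\tau'(t)\equiv\sigma'(t/s)$.
\end{itemize}
Then there is a nonempty open set of datasets in $\IS^n\times\IR^n$, all satisfying {\rm(A1)}, with the following property. From a nonempty open set of initializations, and for every sufficiently small step size, the loss stays bounded away from zero.
\end{theoremA}

\subsection{How this bound on $m$ compares with the available results}

Suppose two inputs are at distance $\epsilon$ and their responses differ by at least $1$. Then $\lambda_0=O(\epsilon^2)$, so the threshold of \cite{DG} is at least of order $n^2\epsilon^{-4}$. Since $f(\theta,\cdot)$ is $\|W\|$-Lipschitz, every solution has $\|W\|\geq1/\epsilon$. At a fixed width and for small $\epsilon$, there is therefore no solution near a typical initialization. Theorem~\ref{thm:main} applies with the same width for every $\epsilon$.

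The threshold $n^2/\lambda_0^2$ was later obtained for ReLU with a paired initialization in \cite{MOSW}. Smaller widths are known to suffice for well-conditioned or random data, or with a suitably chosen scale of initialization \cite{OS,Ng,Ra,COB}. These results again control the Gramian matrix by comparison with its initial value. They give explicit convergence rates, which we do not, but they concern special starting points.

Outside that regime, the mean-field theorems \cite{CB,PPP} treat the limit of infinite width and show that the flow can only converge to a global minimizer. At finite width, $m\geq n$ excludes spurious valleys \cite{VBB}. However, for the usual smooth activations, suboptimal local minima can exist at every width \cite{DLS}. For the quadratic activation and sufficient width, all non-global critical points are strict saddles \cite{SJL,DL}, but such networks cannot fit more than $O(d^2)$ generic responses. To our knowledge, Theorem~\ref{thm:main} is the first result giving zero loss from almost every initialization for unmodified gradient descent at finite width, with $n$ arbitrarily large compared with $d$.

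A statement about critical points alone could not give such a result. Bad minima of any loss can be removed by moving them to infinity \cite{SK}. The usual way to exclude decreasing paths to infinity is to add a regularizer \cite{LSS}, which changes the problem. Our substitute is Theorem~\ref{thm:gram}, which holds for every rectifier and every width.

Several ingredients come from earlier work. Panigrahy, Sachdeva and Zhang~\cite{PSZ} designed activation functions so that a trace identity for the Hessian excludes stable equilibria, as in Earnshaw's theorem. They treat a Gaussian population loss and learn one node at a time by a second-order method. Discarding a null set of objectives to remove degenerate critical points is familiar from \cite{BVB}. The avoidance of strict saddles is taken from \cite{LPP}, and the construction of local minima from coinciding neurons goes back to \cite{FA} (see also \cite{DLS}).

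The proof of Theorem~\ref{thm:main} is completed in Subsection~\ref{sec:conv}, and that of Theorem~\ref{thm:sharp} in Subsection~\ref{sec:sharp}.

\section{Preliminaries}

Throughout, ``null'' means of Lebesgue measure zero. We write $E:=\one^\perp\subset\IR^n$, and $P$ is the orthogonal projection onto $E$.

\subsection{Derivatives of the loss function}
Let $J(\theta)$ be the Jacobian matrix of $u$. The {\it Gramian matrix} is $H(\theta):=J(\theta)J(\theta)^T$. For $e\in\IR^n$ define a function of a single neuron by
\[
\Phi_e(w):=\sum_{i=1}^ne_i\,\sigma(w^Tx_i)\qquad(w\in\IR^d).
\]
With $e=e(\theta)$ and $\xi=(\xi_1,\dots,\xi_m,\xi_0)\in\IR^{md+1}$, differentiation gives
\begin{gather}
\nabla L=-J^Te,\qquad \nabla_{w_r}L=-\frac{a_r}{\sqrt m}\nabla\Phi_e(w_r),\qquad \partial_bL=-\one^Te,\label{eq:grad}\\
\xi^T\,\nabla^2L\;\xi=\|J\xi\|^2-\frac1{\sqrt m}\sum_{r=1}^ma_r\,\xi_r^T\,\nabla^2\Phi_e(w_r)\,\xi_r.\label{eq:hess}
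\end{gather}
These formulas hold with any rectifier in place of $\sigma$.

\subsection{Limits of descent sequences}

\begin{thm}[{\cite[Theorem 3.2]{AMA}}]\label{thm:AMA}
Let $L$ be real analytic on $\IR^N$ and let $c>0$. Suppose that for all $k$
\[
L(\theta_k)-L(\theta_{k+1})\geq c\,\|\nabla L(\theta_k)\|\,\|\theta_{k+1}-\theta_k\|,
\]
and that $L(\theta_{k+1})=L(\theta_k)$ implies $\theta_{k+1}=\theta_k$. Then either $\|\theta_k\|\to\infty$ or $\theta_k$ converges.
\end{thm}

The next lemma is the argument of \cite{LPP}.

\begin{lmma}\label{lem:avoid}
Let $U\subset\IR^N$ be open and let $g:U\to U$ be smooth with $Dg$ everywhere invertible. The points whose orbits converge to a point of $U$ at which $Dg$ has an eigenvalue greater than $1$ form a null set.
\end{lmma}

\begin{proof}
Such a limit is a fixed point. By the centre-stable manifold theorem \cite[Theorem III.7]{Sh}, it has an open neighbourhood $V$ such that the points whose forward orbits stay in $V$ lie in a $C^1$ submanifold of dimension less than $N$. Countably many of these neighbourhoods cover all such fixed points. Every orbit in question therefore meets one of countably many null sets. Preimages of null sets under the local diffeomorphisms $g^k$ are null.
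\end{proof}

\subsection{Real and complex analytic sets}\label{sec:analytic}
We use Sard's theorem and three other classical facts; see \cite{BM} for the second and \cite{Ch} for the third.
\begin{enumerate}
\item[(F1)] A real analytic function on a connected analytic manifold either vanishes identically or has a null zero set.
\item[(F2)] The common zero set of finitely many real analytic functions on an open subset of a Euclidean space is a countable union of connected analytic submanifolds.
\item[(F3)] The common zero set of finitely many entire functions on $\IC^N$ is a locally finite union of closed irreducible components. If the modulus of an entire function attains its maximum over one component, then the function is constant on that component. In particular, a compact component is a point.
\end{enumerate}

\begin{lmma}\label{lem:transfer}
Let $\Sigma$ be a set as in {\rm(F2)}, and let $\varphi,\psi$ be analytic maps from the ambient open set to $E$. Suppose the fibres of $\varphi|_\Sigma$ are discrete. If $E_0\subset E$ is null, then so is $\psi(\Sigma\cap\varphi^{-1}(E_0))$.
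\end{lmma}

\begin{proof}
By (F2) we may replace $\Sigma$ by a connected analytic submanifold $Z$. If $\dim Z<\dim E$, then $\psi(Z)$ is null, so assume $\dim Z\geq\dim E$. The map $\varphi|_Z$ has constant rank near a point where its rank is maximal. Its fibres are discrete, so this rank equals $\dim Z$, and hence $\dim Z=\dim E$. By (F1), $\varphi|_Z$ is a local diffeomorphism outside a null subset of $Z$. Thus $Z\cap\varphi^{-1}(E_0)$ is null in $Z$. A smooth map between manifolds of equal dimension takes null sets to null sets.
\end{proof}

\section{The Gramian matrix at infinity, critical points of the loss function and related results}

\subsection{The Gramian matrix far from the origin}

If the weights are large and the outputs are bounded, then the neurons must nearly cancel the bias. To leading order they form a ReLU network which is constant on the inputs. By (A3), such a network cannot have a degenerate Gramian matrix.

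\begin{thm}\label{thm:gram}
Assume {\rm(A1)--(A3)}. Let the activation function be any rectifier $\tau$, and let $m\geq1$. For every $K>0$ there are $R,\lambda>0$ such that
\[
\|u(\theta)\|\leq K\ \text{ and }\ \|\theta\|\geq R\qquad\Longrightarrow\qquad\lambda_{\min}(H(\theta))\geq\lambda .
\]
\end{thm}

\begin{proof}
Suppose not. Then there are points $\theta^k$ and unit vectors $h^k\in\IR^n$ with
\[
\|u(\theta^k)\|\leq K,\qquad\|\theta^k\|\to\infty,\qquad J(\theta^k)^Th^k\to0 .
\]
Since $\tau'$ is bounded, we may pass to a subsequence along which
\[
h^k\to h,\qquad \theta^k/\|\theta^k\|\to(\bar w_1,\dots,\bar w_m,\bar b),\qquad\tau'((w_r^k)^Tx_i)\to s_{ri}\quad\text{for all }r,i.
\]
Here $s_{ri}=1$ if $\bar w_r^Tx_i>0$, and $s_{ri}=0$ if $\bar w_r^Tx_i<0$. Taking the limit of the $w_r$-component of $J(\theta^k)^Th^k$ gives
\begin{equation}\label{eq:limker}
\sum_{i=1}^nh_is_{ri}x_i=0\qquad(r=1,\dots,m).
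\end{equation}
Dividing $u(\theta^k)$ by $\|\theta^k\|$ and using \eqref{eq:blowdown} gives
\begin{equation}\label{eq:limout}
\bar b\,\one+\frac1{\sqrt m}\sum_{r=1}^ma_r\,\rho(\bar w_r)=0 .
\end{equation}

We claim that $\bar b\neq0$. Otherwise, since all $a_r$ are positive, \eqref{eq:limout} forces $\bar w_r^Tx_i\leq0$ for all $r$ and $i$. By (A1) every $\bar w_r$ is then zero. This is impossible, because $(\bar w_1,\dots,\bar w_m,\bar b)$ is a unit vector. Hence $\one$ lies in the span of $\rho(\bar w_1),\dots,\rho(\bar w_m)$.

Let $C_r$ be the cone of all $v\in\IR^d$ such that, for each $i$,
\[
v^Tx_i\geq0\ \text{ if }\bar w_r^Tx_i>0,\qquad v^Tx_i\leq0\ \text{ if }\bar w_r^Tx_i<0,\qquad v^Tx_i=0\ \text{ if }\bar w_r^Tx_i=0 .
\]
In each of the three cases we have
\[
(v^Tx_i)_+=s_{ri}\,v^Tx_i\qquad(v\in C_r).
\]
So $\rho$ agrees on $C_r$ with a linear map, and \eqref{eq:limker} gives $h^T\rho(v)=0$ for all $v\in C_r$.

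The polyhedral cone $C_r$ contains no line, because the inputs span $\IR^d$. It is therefore generated by its extreme rays. On each extreme ray $d-1$ linearly independent constraints are active, so the ray is spanned by an edge. As $\bar w_r\in C_r$, the vector $\rho(\bar w_r)$ is a linear combination of vectors $\rho(v)$ with $v$ an edge in $C_r$.

Let $\mathcal E$ be the set of edges in $C_1\cup\dots\cup C_m$. We have shown that the span of $\rho(\mathcal E)$ contains $\one$ and is orthogonal to the unit vector $h$. This contradicts (A3).
\end{proof}

\subsection{Critical points with positive loss}

In this subsection and the next, the activation function is $\sigma$ and (A1)--(A3) are in force. Since $\|x_i\|=1$, we have the identity
\begin{equation}\label{eq:trace}
\tr\Big[(\Id_d+ww^T)\,\nabla^2\Phi_e(w)\Big]=\sum_{i=1}^ne_i\big(1+(w^Tx_i)^2\big)\sigma''(w^Tx_i)=\frac1\pi\,\one^Te .
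\end{equation}
The right-hand side vanishes at a critical point of $L$, because the bias is trained. Each matrix $\nabla^2\Phi_e(w_r)$ then either has a positive eigenvalue or is zero. The next two lemmas will exclude the second possibility for almost every $y$.

\begin{lmma}\label{lem:flat}
The set $E_0:=\{e\in E:\ \nabla\Phi_e(w)=0\text{ and }\nabla^2\Phi_e(w)=0\text{ for some }w\}$ is null in $E$.
\end{lmma}

\begin{proof}
For $l=1,2$ let
\[
G_l(w,e):=\frac{\partial\Phi_e}{\partial w^{(l)}}(w)=\sum_ie_i\,\sigma'(w^Tx_i)\,x_i^{(l)},
\]
where superscripts denote coordinates. Let $O_l$ be the open set of $w$ for which the linear form $G_l(w,\cdot)$ is not identically zero on $E$.

We have $O_1\cup O_2=\IR^d$. Indeed, at a point outside both sets the two vectors $(\sigma'(w^Tx_i)x_i^{(l)})_i$ would be multiples of $\one$. As $\sigma'>0$, the vectors $(x_i^{(1)})_i$ and $(x_i^{(2)})_i$ would be linearly dependent, and the inputs would not span $\IR^d$.

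The zero set $M_l$ of $G_l$ in $O_l\times E$ is a smooth hypersurface. At a point of $M_l$ where $\nabla^2\Phi_e(w)=0$, its tangent space is $\IR^d\times\{e'\in E:G_l(w,e')=0\}$. This space does not project onto $E$. So every element of $E_0$ is a critical value of one of the two projections $M_l\to E$, and Sard's theorem applies.
\end{proof}

A generic response need not, a priori, produce generic residuals. We will deduce that it does from the following lemma.

\begin{lmma}\label{lem:discrete}
For every nonzero $e\in\IR^n$, the critical points of $\Phi_e$ form a discrete set.
\end{lmma}

\begin{proof}
Let $S:=\{j:e_j\neq0\}$. At a critical point we have $\sum_{j\in S}e_j\sigma'(w^Tx_j)x_j=0$, with all coefficients nonzero. By (A2) we may therefore assume $|S|\geq d+1$.

For each $I\subset S$ with $|I|=d+1$, fix a nonzero $c^I\in\IR^I$ with $\sum_{j\in I}c^I_jx_j=0$. The vectors $(w^Tx_j)_{j\in I}$, $w\in\IR^d$, fill the hyperplane orthogonal to $c^I$. Thus (A2) gives
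\begin{equation}\label{eq:signs}
\sum_{j\in I}\epsilon_jc_j^I\neq0\qquad\text{for all }\epsilon\in\{-1,1\}^I.
\end{equation}
Let $\mathcal V$ be the set of $\zeta\in\IC^S$ satisfying
\begin{gather}
\sum_{j\in S}e_j\Big(\frac\pi2+\zeta_j\Big)x_j=0,\label{eq:V1}\\
\sum_{j\in I}c_j^I\sin\zeta_j\prod_{l\in I\setminus\{j\}}\cos\zeta_l=0\qquad(I\subset S,\ |I|=d+1).\label{eq:V2}
\end{gather}
Where the cosines are nonzero, \eqref{eq:V2} reads $\sum_{j\in I}c^I_j\tan\zeta_j=0$. Hence the continuous injective map $w\mapsto(\arctan w^Tx_j)_{j\in S}$ sends the critical points of $\Phi_e$ into $\mathcal V$. It suffices to prove that $\mathcal V$ is discrete.

We first show that $\im\zeta$ is bounded on $\mathcal V$. As $\im z\to\pm\infty$ we have $\tan z\to\pm\sqrt{-1}$, uniformly in $\re z$. By \eqref{eq:signs} and \eqref{eq:V2}, there is a $T>0$ such that for each $\zeta\in\mathcal V$ the set $S':=\{j:|\im\zeta_j|>T\}$ has at most $d$ elements. The imaginary part of \eqref{eq:V1} gives
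\[
\Big\|\sum_{j\in S'}(\im\zeta_j)\,e_jx_j\Big\|\leq T\sum_{j\in S}|e_j| .
\]
The vectors $e_jx_j$, $j\in S'$, are linearly independent, and there are finitely many possible sets $S'$. So the numbers $\im\zeta_j$ with $j\in S'$ are also bounded uniformly in $\zeta$.

Now consider the entire function $F(\zeta):=\exp(-\sum_j\zeta_j^2)$. Its modulus is $\exp(\|\im\zeta\|^2-\|\re\zeta\|^2)$, which is positive and tends to zero at infinity in $\mathcal V$. It therefore attains a maximum over each irreducible component of $\mathcal V$. By (F3), $F$ is a nonzero constant on the component. The component is then compact, and so it is a point. The components are locally finite, so $\mathcal V$ is discrete.
\end{proof}

\begin{thm}\label{thm:saddle}
Let $m\geq n-1$. There is a null set $Y\subset\IR^n$ with $Y+\IR\one=Y$ such that, for $y\notin Y$:
\begin{itemize}
\item[(a)] $\nabla^2L$ has a negative eigenvalue at every critical point with $L>0$;
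\item[(b)] $H$ is positive definite at every point with $L=0$.
\end{itemize}
\end{thm}

\begin{proof}
Put
\[
\Sigma:=\{(W,e)\in\IR^{md}\times(E\setminus\{0\}):\ \nabla\Phi_e(w_r)=0\text{ for all }r\},
\]
and let $\varphi(W,e):=e$ and $\psi(W,e):=e+Pu(W,0)$. By Lemma~\ref{lem:discrete}, the fibres of $\varphi|_\Sigma$ are discrete. By Lemmas~\ref{lem:transfer} and~\ref{lem:flat}, the set
\[
Y_1:=\{y\in\IR^n:\ Py\in\psi(\Sigma\cap\varphi^{-1}(E_0))\}
\]
is null. The set $Y_2$ of critical values of $u$ is null by Sard's theorem. Both sets are invariant under adding multiples of $\one$. We take $Y:=Y_1\cup Y_2$, so that (b) holds by definition.

Let $y\notin Y$, and let $\theta=(W,b)$ be a critical point with $e:=e(\theta)\neq0$. By \eqref{eq:grad} we have $(W,e)\in\Sigma$ and $Py=\psi(W,e)$. Hence $e\notin E_0$, and each $Q_r:=\nabla^2\Phi_e(w_r)$ is nonzero. The matrix $\Id_d+w_rw_r^T$ is positive definite, so \eqref{eq:trace} shows that $Q_r$ is not negative semidefinite. Choose $v_r$ with $v_r^TQ_rv_r>0$.

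The vectors $\xi=(t_1v_1,\dots,t_mv_m,t_0)$ form a space of dimension $m+1\geq n$. Since $J^Te=0$, the rank of $J$ is at most $n-1$. So some nonzero $\xi$ of this form has $J\xi=0$. Not all of $t_1,\dots,t_m$ vanish, for otherwise $J\xi=t_0\one\neq0$. By \eqref{eq:hess},
\[
\xi^T\,\nabla^2L\;\xi=-\frac1{\sqrt m}\sum_{r=1}^ma_rt_r^2\,v_r^TQ_rv_r<0 .\qedhere
\]
\end{proof}

\subsection{Convergence of gradient descent}\label{sec:conv}

Let $m\geq n-1$ and $\eta>0$. Write
\[
g(\theta):=\theta-\eta\nabla L(\theta),\qquad U:=\{\theta:\ \eta(2n+\|e(\theta)\|)<1\}.
\]
Thus $U$ is the open set of initializations satisfying \eqref{eq:step}.

\begin{lmma}\label{lem:descent}
For $\theta\in U$ the matrix $Dg(\theta)$ is invertible, and
\begin{equation}\label{eq:descent}
L(g(\theta))\leq L(\theta)-\frac\eta2\|\nabla L(\theta)\|^2 .
\end{equation}
In particular, $g(U)\subset U$.
\end{lmma}

\begin{proof}
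Each row of $J$ has squared norm at most $2$, so $\|J\|^2\leq2n$ everywhere. Also $\|\nabla^2\Phi_e\|\leq\sqrt n\|e\|/\pi$, and $n/m\leq3/2$ because $n\geq3$. By \eqref{eq:hess},
\[
\|\nabla^2L(\theta')\|\leq2n+\tfrac12\|e(\theta')\|\qquad\text{for all }\theta'.
\]
The segment from $\theta$ to $g(\theta)$ has length at most $\eta\sqrt{2n}\|e(\theta)\|$. On it we therefore have $\|e(\theta')\|\leq(1+2n\eta)\|e(\theta)\|\leq2\|e(\theta)\|$, and so $\|\nabla^2L(\theta')\|<1/\eta$. Taylor's formula gives \eqref{eq:descent}, and $Dg=\Id-\eta\nabla^2L$ is invertible at $\theta$.
\end{proof}

\begin{ppsn}\label{prop:bounded}
For every $y\in\IR^n$ and every $\theta_0\in U$, the iterates are bounded and converge to a critical point of $L$ in $U$.
\end{ppsn}

\begin{proof}
Put $\ell_k:=\|e(\theta_k)\|$. This sequence is nonincreasing. We may assume it is positive, since otherwise the iterates are eventually constant. Take $R$ and $\lambda$ from Theorem~\ref{thm:gram} with $K:=\|y\|+\ell_0$.

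If $\|\theta_k\|\geq R$, then $\|\nabla L(\theta_k)\|\geq\sqrt\lambda\,\ell_k$. In that case \eqref{eq:descent} gives
\[
\ell_k-\ell_{k+1}=\frac{2\,(L(\theta_k)-L(\theta_{k+1}))}{\ell_k+\ell_{k+1}}\geq\frac{\eta\|\nabla L(\theta_k)\|^2}{2\ell_k}\geq\frac{\sqrt\lambda}2\,\|\theta_{k+1}-\theta_k\| .
\]
So the steps that start outside the open ball of radius $R$ have total length at most $2\ell_0/\sqrt\lambda$. Any single step has length at most $\eta\sqrt{2n}\,\ell_0$. Considering the last visit to the ball up to time $k$, if there is one, we obtain
\[
\|\theta_k\|\leq\max(R,\|\theta_0\|)+\eta\sqrt{2n}\,\ell_0+\frac{2\ell_0}{\sqrt\lambda}\qquad\text{for all }k .
\]
By \eqref{eq:descent}, Theorem~\ref{thm:AMA} applies with $c=1/2$. Hence $\theta_k$ converges to some $\theta_\infty$. This point is critical because $\eta\nabla L(\theta_k)=\theta_k-\theta_{k+1}\to0$. It lies in $U$ because $\|e(\theta_\infty)\|\leq\ell_0$.
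\end{proof}

We can now prove the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Let $y$ lie outside the set $Y$ of Theorem~\ref{thm:saddle}. By Proposition~\ref{prop:bounded}, every orbit in $U$ converges to a critical point $\theta_\infty\in U$. If $L(\theta_\infty)>0$, then $Dg(\theta_\infty)$ has an eigenvalue greater than $1$, by Theorem~\ref{thm:saddle}(a). By Lemmas~\ref{lem:avoid} and~\ref{lem:descent}, this happens only for a null set of $\theta_0$.

For every other $\theta_0\in U$ we have $L(\theta_\infty)=0$. By Theorem~\ref{thm:saddle}(b), there is a $\mu>0$ with $\lambda_{\min}(H(\theta_k))\geq\mu$ for all large $k$. For such $k$, \eqref{eq:descent} gives $L(\theta_{k+1})\leq(1-\eta\mu)L(\theta_k)$.

(b) By Hoeffding's inequality, with probability at least $1-2\exp(-m/8)$ each sign occurs at least $m/4\geq n$ times. Fix such a choice of signs, with $m_+$ of them positive. Let $W^-$ collect the untrained input weights, and put
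\[
u^-(W^-):=\Big(\frac1{\sqrt m}\sum_{r:\,a_r=-1}\sigma(w_r^Tx_i)\Big)_{i=1}^n .
\]
The trained parameters follow gradient descent for a network \eqref{eq:net} with width $m_+$, output weights $\sqrt{m_+/m}\in(0,1]$ and responses $y+u^-(W^-)$. Their initial value has a density and is independent of $W^-$. Let $Y$ be the exceptional set of this network. By part (a) and the countability of the rationals, it suffices to show that $y+u^-(W^-)\notin Y$ almost surely.

The map $(W^-,b)\mapsto u^-(W^-)+b\one$ is itself the output map of a network to which part (a) applies. It therefore attains almost every value in $\IR^n$, and so $Pu^-$ attains almost every value in $E$. By Sard's theorem, $Pu^-$ is a submersion at some point. By (F1), it is a submersion almost everywhere. Hence the random vector $Pu^-(W^-)$ has a density on $E$. Since $Y$ is null and $Y+\IR\one=Y$, the claim follows.
\end{proof}

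\subsection{Necessity of the width and of the activation function}\label{sec:sharp}

Here the activation function is a rectifier $\tau$. Call a closed ball $D$ in parameter space a {\it trap} if
\[
0<\min_DL<\min_{\partial D}L .
\]
A trap persists under small changes of the dataset, and so does (A1). For small enough $\eta$, the loss does not increase along the segment of any gradient step that starts in $D$. So gradient descent never leaves $D$ if it starts at a point of $D$ where $L<\min_{\partial D}L$. To prove Theorem~\ref{thm:sharp}, it is therefore enough to find in each case one dataset that satisfies (A1) and has a trap. Repeated inputs are allowed in this dataset.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Let $p:=\lceil\sqrt m\,\rceil$ and
\[
\chi(s,t):=-(s-t)_+-(t-s)_++2\sum_{k=1}^{p-1}\Big[\big(t-(k+\tfrac12)s\big)_+-\big(t-(k+1)s\big)_+\Big].
\]
For $s>0$ this equals $-\min_{1\leq k\leq p}|t-ks|$. For $w\in\IR^d$ put
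\[
\Psi(w):=\chi(w^{(1)},w^{(2)})+\chi(w^{(1)},w^{(3)})-\sum_{l=4}^d|w^{(l)}|+c\,(-w^{(1)})_+ .
\]
After normalizing the linear forms, we can write $\Psi(w)=\sum_ie_i(w^Tx_i)_+$ with $4p+2d-5$ unit vectors $x_i$. One of them is $(-1,0,\dots,0)$, and we choose its coefficient $c$ so that $\sum_ie_i=0$. On the half-space $w^{(1)}>0$ we have $\Psi\leq0$, with equality exactly on the rays through the points $(1,k,l,0,\dots,0)$, $1\leq k,l\leq p$. Let $v_1,\dots,v_m$ be distinct points of this form.

The functions $x\mapsto(v_r^Tx)_+$ fail to be differentiable on distinct hyperplanes, so they are linearly independent. We can therefore add $m$ inputs so that $\rho(v_1),\dots,\rho(v_m)$ become linearly independent. These vectors all vanish at the input $(-1,0,\dots,0)$, so they remain independent when $\one$ is included. Add the input $(1,0,\dots,0)$ as well. The inputs now contain a basis and its negative, so (A1) holds. We have used $m+4p+2d-4\leq n$ inputs, and we add arbitrary ones until there are $n$. All added inputs receive $e_i=0$.

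Let $u^\infty$ and $L^\infty$ be the output and the loss of the network with activation $t_+$. Put $\theta^*:=(v_1,\dots,v_m,0)$ and $y:=u^\infty(\theta^*)+e$. Since $\one^Te=0$ and $\Psi(v_r)=0$,
\[
L^\infty(\theta)-L^\infty(\theta^*)=-\frac1{\sqrt m}\sum_ra_r\Psi(w_r)+\frac12\|u^\infty(\theta)-u^\infty(\theta^*)\|^2 .
\]
Near $\theta^*$ both terms are nonnegative. If both vanish, then $w_r=t_rv_r$ with $t_r>0$, and
\[
b\one+\frac1{\sqrt m}\sum_ra_r(t_r-1)\rho(v_r)=0 .
\]
By linear independence, $\theta=\theta^*$. Thus $\theta^*$ is a strict local minimum with positive loss, and a small ball $D$ around it is a trap for $L^\infty$.

Finally, let $L_R$ be the loss with activation $\tau$ and responses $Ry$. By \eqref{eq:blowdown}, $R^{-2}L_R(R\theta)\to L^\infty(\theta)$ uniformly on $D$. So $RD$ is a trap for $L_R$ when $R$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
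Fix $w\neq0$. Let $\mathcal T_w$ be the linear span of the triples
\[
\big(1,\ \tau'(w^Tx)\,x,\ \tau''(w^Tx)\,xx^T\big)\qquad(x\in\IS),
\]
and let $\mathcal Q_w:=\{Q:(0,0,Q)\in\mathcal T_w\}$. Note that $\dim\mathcal T_w\leq\binom{d+2}2$.

Suppose that some $\mathcal Q_w$ contains a negative definite matrix. Then there are at most $\binom{d+2}2$ inputs, with coefficients $e_i$, such that $\one^Te=0$, $\nabla\Phi_e(w)=0$ and $\nabla^2\Phi_e(w)$ is negative definite. As $n\geq\binom{d+2}2+2d$, we can complete them to $n$ inputs satisfying (A1), with $e_i=0$ on the new ones. Put $\theta^*:=(w,\dots,w,0)$ and $y:=u(\theta^*)+e$. By \eqref{eq:grad} and \eqref{eq:hess}, $\theta^*$ is a critical point with positive loss and positive definite Hessian. A small ball around it is a trap.

It remains to rule out the case where no $\mathcal Q_w$ contains a negative definite matrix. In that case, by separation of convex sets, each $\mathcal Q_w$ is orthogonal to a nonzero positive semidefinite matrix $M$. The linear form $(c,v,Q)\mapsto\tr(MQ)$ on $\mathcal T_w$ then depends only on $(c,v)$. So there are $z\in\IR^d$ and $\gamma\in\IR$ with
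\[
\tau''(w^Tx)\,x^TMx=\tau'(w^Tx)\,z^Tx+\gamma\qquad(x\in\IS).
\]
Average this identity over the orthogonal maps that fix $w$. The matrix $M$ becomes a nonzero positive semidefinite matrix $\alpha\Id_d+\kappa ww^T$, and $z$ becomes a vector $\beta w$. Hence
\begin{equation}\label{eq:ode}
(\alpha+\kappa t^2)\,\tau''(t)=\beta t\,\tau'(t)+\gamma
\end{equation}
for $|t|\leq\|w\|$, with $\alpha\geq0$ and $\alpha+\kappa\|w\|^2\geq0$. Normalize $(\alpha,\kappa,\beta,\gamma)$ to a unit vector and take a limit point as $\|w\|\to\infty$. We obtain \eqref{eq:ode} on all of $\IR$, with a unit vector of coefficients and $\alpha,\kappa\geq0$.

If $\beta\neq0$, the right-hand side is asymptotic to $\beta t$ as $t\to+\infty$. Then $\tau''$ eventually has constant sign and modulus at least a constant times $1/t$, so $\tau'$ is unbounded. Thus $\beta=0$. If also $\gamma=0$, then $\tau''\equiv0$, which is false for a rectifier. So $\gamma\neq0$, and $t=0$ gives $\alpha>0$. Boundedness of $\tau'$ gives $\kappa>0$. Integrating $\tau''=\gamma/(\alpha+\kappa t^2)$ and using the limits of $\tau'$, we find $\tau'(t)=\sigma'(t/s)$ with $s=\sqrt{\alpha/\kappa}$. This contradicts the hypothesis.
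\end{proof}

\begin{rmrk}
Theorem~\ref{thm:main} does not bound the number of steps, and any such bound must depend on the data. Indeed, \eqref{eq:descent} gives $\|\theta_k-\theta_0\|^2\leq2\eta kL(\theta_0)$, while two inputs at distance $\epsilon$ can force $\|W\|\geq1/\epsilon$ at every solution. We also do not know whether the theorem survives when neurons of both signs, or the output weights, are trained. With both signs, large neurons can cancel each other in \eqref{eq:limout}, and the proof of Theorem~\ref{thm:gram} no longer applies.
\end{rmrk}

\section{Appendix}

\begin{lmma}
Let $n>d\geq2$.
\begin{itemize}
\item[(a)] Almost every $(x_1,\dots,x_n)\in\IS^n$ satisfies {\rm(A2)} and {\rm(A3)}.
\item[(b)] For almost every $(p_1,\dots,p_n)\in(\IR^d)^n$, with mean $\bar p$, the inputs $x_i:=(p_i-\bar p)/\|p_i-\bar p\|$ satisfy {\rm(A1)--(A3)}.
\end{itemize}
\end{lmma}

\begin{proof}
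(a) Write $x_i=z_i/\|z_i\|$ with $Z=(z_1,\dots,z_n)$ in the connected set $\Omega:=(\IR^d\setminus\{0\})^n$. Let $\mathcal N\subset\Omega$ be the set where (A2) or (A3) fails. It suffices to show that $\mathcal N$ is null.

We first show that if $q_1,\dots,q_n$ are polynomials in $Z$, not all zero, then the equation
\begin{equation}\label{eq:roots}
\sum_{i=1}^nq_i(Z)\,\|z_i\|=0
\end{equation}
defines a null set. By (F1), the alternative is that it holds identically on $\Omega$. In that case choose $j$ and $Z\in\Omega$ with $q_j(Z)\neq0$, and replace $z_j$ by $z_j+tv$, where $v$ is a unit vector orthogonal to $z_j$. Then \eqref{eq:roots} expresses $\sqrt{\|z_j\|^2+t^2}$ as a rational function of $t$. This is impossible, since $\|z_j\|^2+t^2$ has simple complex roots.

Outside a null set, any $d$ of the $z_i$ are linearly independent, and we assume this from now on. We show that every remaining point of $\mathcal N$ satisfies one of finitely many nontrivial equations of the form \eqref{eq:roots}.

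Suppose $w^Tx_i=\epsilon_i\in\{-1,1\}$ for $d+1$ indices $i$. Then the determinant with rows $(z_i^T,\epsilon_i\|z_i\|)$ vanishes. Expanding it along the last column gives such an equation.

Suppose next that (A3) fails. Every edge is a positive multiple of some $\pm v_I$, where $|I|=d-1$ and $v_I$ is defined by $v_I^Tz=\det((z_j)_{j\in I},z)$. Multiply the $i$-th coordinate of $\IR^n$ by $\|z_i\|$. This turns $\one$ into $\nu:=(\|z_i\|)_i$. It turns $\rho(\pm v_I)$ into one of the finitely many polynomial vectors
\[
\big(\epsilon_i\det((z_j)_{j\in I},z_i)\big)_{i=1}^n,\qquad\epsilon\in\{-1,0,1\}^n .
\]
So for some $k$ with $1\leq k<n$, there are $k$ of these vectors that are linearly independent at $Z$ and whose span contains $\nu$. Form the matrix with these $k$ columns followed by $\nu$. Choose $k$ rows on which the first $k$ columns have a nonzero minor at $Z$, and one further row $j$. The resulting minor of order $k+1$ vanishes at $Z$. Expanding it along the last column gives \eqref{eq:roots} with $q_j(Z)\neq0$. Only finitely many equations arise in this way, so $\mathcal N$ is null.

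(b) Centring is a linear map of $(\IR^d)^n$ onto $V:=\{Z:\sum_iz_i=0\}$, so it suffices to treat almost every $Z\in V$. Since $n>d$, the open set $V'$ of those $Z\in V\cap\Omega$ that span $\IR^d$ has full measure in $V$. Condition (A1) holds on $V'$: if $w^Tz_i\leq0$ for all $i$, these numbers sum to zero, so they all vanish and $w=0$.

The map $(0,\infty)^n\times V'\to\Omega$, $(t,Z)\mapsto(t_iz_i)_i$, is a submersion. By scaling, it suffices to check this at $t=\one$. There the image of the differential contains $V$ and all tuples $(s_iz_i)_i$, whose sums fill $\IR^d$. The preimage of the null set $\mathcal N$ is therefore null. This preimage is $(0,\infty)^n\times(\mathcal N\cap V')$, so $\mathcal N\cap V'$ is null in $V$.
\end{proof}

\end{document}
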